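# Exact Pricing under Finite-Mixture Logit in Almost Linear Time, for Bounded Utility Spread and Gaussian Margin Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choosing prices from finite ladders under the finite-mixture logit (FML) model is NP-hard even with two customer segments. We identify a setting in which exact optimization costs little more than reading the input. Suppose that each of $n$ products has a fixed number of price levels, and that within each of $m$ segments the deterministic utilities span a bounded range. Suppose also that each product's margin at each price level is a bounded number plus independent Gaussian noise of fixed variance. The instance is otherwise arbitrary. For every $\varepsilon>0$, we give a randomized algorithm that uses $O(mn^{1+\varepsilon})$ arithmetic operations and returns the exact optimum with probability tending to one as $n\to\infty$, uniformly in $m$. The exponent does not depend on the number of segments, the utility range, the ladder length, or the noise level. The proof matches two estimates. Changing $h$ optimal prices loses at least $h^{3/2}/n^2$ in normalized profit, up to logarithmic factors. Near the optimum, polynomial models of constant dimension and degree attain the same accuracy. The result is asymptotic, its constants are large, and the algorithm does not certify optimality.

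**Keywords:** pricing optimization, mixed logit, sum of ratios, smoothed analysis, exact algorithms

## 1. Introduction

A retailer that prices many substitutable products must account for customers who differ in their tastes and in their response to price. The FML model does so by assigning a multinomial logit model to each customer segment. Profit is then a sum of ratios, and every price affects every ratio.

Zhu, He and Tawarmalani (2026) study this problem over finite price ladders. They prove NP-hardness for two segments and two price levels. They also give an ideal linear formulation of size $O(md^n)$, where $d$ is the ladder length. Yet their decomposition algorithm solves random instances with 20 segments and 200 products to a $0.01\%$ gap in about two minutes. This contrast raises a basic question: how fast must the cost of exact pricing grow when the data are not specified with adversarial precision?

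We show that, for fixed ladder length, bounded utility spread and Gaussian margin noise of fixed size, the cost is almost linear in the size of the input. An adversary may choose any number of segments, their weights and preferences, and the unperturbed margins. We assume no concavity, low rank, or common price sensitivity. Our algorithm differs from theirs, and we make no claim about the running time of their method.

### 1.1 Literature Review

Nonconcavity of logit profit was observed by Hanson and Martin (1996). Li et al. (2019) show that passing to market shares does not remove it under FML. For continuous prices, Marandi and Lurkin (2023) give a spatial branch-and-bound method. The approximation schemes of van de Geer and den Boer (2022) and Pham and Mai (2026) require segment-independent price sensitivities and take time exponential in $m$. For discrete sums of ratios, the schemes of Mittal and Schulz (2013) and Désir, Goyal and Zhang (2022) also have $m$ in the exponent.

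Our input model follows smoothed analysis (Spielman and Teng 2004), although we fix the noise level and do not claim polynomial dependence on its inverse. Beier and Vöcking (2006) use the isolation principle of Mulmuley, Vazirani and Vazirani (1987) to obtain exact algorithms under noise. Röglin and Teng (2009) treat a fixed number of objectives. Combining isolation with the discrete schemes above leaves an exponent that grows with $m$. The closest precedent for our running time is the near-linear algorithm for uniformly random knapsack instances of Beier and Vöcking (2004). To our knowledge, no almost linear exact algorithm for FML pricing was known under perturbation, even for two segments.

We use several existing ideas. Sampling yields approximation schemes for dense problems (Arora, Karger and Karpinski 1999) and low-rank approximations (Frieze, Kannan and Vempala 2004). Our dimension reduction is a Lyapunov–Schmidt reduction. Optimizing interpolation models is standard in derivative-free optimization (Conn, Scheinberg and Vicente 2009). Chatterjee (2019) proves anti-concentration through perturbations that are small in total variation, and our growth estimate uses a perturbation of this kind.

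### 1.2 Contributions

For fixed ladder length, utility spread and Gaussian noise level, we prove the following statements, each with probability tending to one.

1. The exact optimum is found in $O(mn^{1+\varepsilon})$ operations (Theorem 1). The input contains $mnd$ attraction values.
2. Every price vector that differs from the optimum in $h$ products loses at least $h^{3/2}/(n^2\log^{26}n)$ in normalized profit (Theorem 2). The usual isolation lemma gives only order $n^{-2}$.
3. At every scale down to a polylogarithmic number of undecided products, the problem near its optimum has a smooth surrogate whose error matches this loss up to logarithmic factors (Proposition 2). The bounds do not depend on $m$.

We also show that neither the noise nor the bound on utility spread can simply be dropped.

## 2. Price Optimization under FML with Noisy Margins

Let $N=[n]$ be the set of products and $M=[m]$ the set of segments, with positive weights $\omega_c$ that sum to one. Product $i$ has prices $p_{i1}<\dots<p_{id}$, where $d\ge2$. Its attraction value for segment $c$ at level $k$ is $v^c_{ik}=\exp(a_{ci}-b_{ci}p_{ik})$, and its margin is $r_{ik}$. We identify a price vector with its levels $x\in[d]^n$. The problem is

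$$
\max_{x\in[d]^n}\ \Pi(x):=\sum_{c\in M}\omega_c\frac{\sum_{i\in N} r_{ix_i}v^c_{ix_i}}{1+\sum_{i\in N}v^c_{ix_i}}. \tag{DPO}
$$

**Assumption 1 (bounded spread).** For every segment $c$, we have $v^c_{ik}\le\kappa\,v^c_{jl}$ for all $i,j,k,l$.

**Assumption 2 (noisy margins).** We have $r_{ik}=\bar r_{ik}+\sigma g_{ik}$, where $|\bar r_{ik}|\le1$ and the $g_{ik}$ are independent standard normal variables.

Assumption 1 places no restriction on the outside option. In Assumption 2, one may take $\bar r_{ik}$ to be price minus unit cost, in suitable units. Each price level receives its own perturbation. The algorithm is given $\omega$, $v$ and $r$, but not $\bar r$. We write $x^*$ for the optimum under $r$, which is almost surely unique.

**Theorem 1.** *Fix $d\ge2$, $\kappa\ge1$, $\sigma>0$ and $\varepsilon\in(0,1)$. There is a randomized algorithm that uses $O(mn^{1+\varepsilon})$ arithmetic operations, comparisons and square roots and, under Assumptions 1 and 2, returns $x^*$ with probability $1-O((\log n)^{-1/9})$. The implied constants depend only on $d,\kappa,\sigma,\varepsilon$.*

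The next result, stated in the usual bit model, explains the role of the two assumptions. Omitted proofs are in the appendix.

**Proposition 1.** *Let $d=2$.*

*(a) Without noise, (DPO) is NP-hard even for $m=2$ and $\kappa=17$.*

*(b) There is a constant $\sigma>0$ such that, without Assumption 1, no randomized polynomial-time algorithm finds $x^*$ with probability $2/3$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

Throughout, $\ell:=\ln n$ and $n$ is sufficiently large; smaller instances are solved by enumeration. The letter $C$ denotes positive constants that depend only on the fixed parameters. All asymptotic statements are uniform in $m$ and in the instance.

## 3. Theoretical Properties

Section 3.1 represents a price vector by its segment-level aggregates. Section 3.2 shows that the problem is nearly smooth around its optimum. Section 3.3 shows how quickly profit falls away from the optimum.

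### 3.1 Aggregates and scores

Let $V_c=\max_{i,k}v^c_{ik}$, and define

$$
u^c_{ik}=\frac{v^c_{ik}}{V_c}\in[1/\kappa,1],\qquad \zeta_c=\frac{nV_c}{1+nV_c},\qquad Z=\sum_c\omega_c\zeta_c,\qquad \nu_c=\frac{\omega_c\zeta_c}{Z}.
$$

Give $H=(\mathbb R^2)^m$ the inner product $\langle y,y'\rangle=\sum_c\nu_c\,y^c\cdot y'^c$. Its norm is at most $\|y\|_\infty:=\max_c|y^c|$. We write $B(\theta,s)$ for the ball of radius $s$ in the inner-product norm. Set

$$
w_{ik}=(u^c_{ik},\,r_{ik}u^c_{ik})_{c\in M},\qquad y(x)=\frac1n\sum_iw_{ix_i},\qquad F(y)=\sum_c\nu_c\frac{y^c_2}{1-\zeta_c+\zeta_cy^c_1}.
$$

Then $\Pi(x)=Z\,F(y(x))$, and we call $F(y(x))$ the *normalized profit*. It is linear in the margins. The coefficient of $r_{ik}$ is at least $1/(\kappa n)$ if $x_i=k$, and is zero otherwise.

Let $r_i=(r_{ik})_k$ and $R_i=1+\max_k|r_{ik}|$, so that $\|w_{ik}\|_\infty\le R_i$. For a suitable constant $C_0$, the event

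$$
\mathcal E_0:\qquad \max_iR_i<\ell,\qquad \frac1n\sum_iR_i^2<C_0^2
$$

has probability $1-O(1/n)$. On this event, every $y(x)$ lies in $([1/\kappa,1]\times[-C_0,C_0])^m$, and hence well inside the box

$$
Q=\bigl([1/(2\kappa),2]\times[-C_0-1,C_0+1]\bigr)^m .
$$

On $Q$, the derivatives of $F$ and $\nabla F$ of each fixed order are bounded with respect to $\|\cdot\|_\infty$. Let $G(y)$ be $\nabla F$ evaluated at the projection of $y$ onto $Q$. There is a constant $C_1$ such that $\|G\|\le C_1$, the map $G$ is $C_1$-Lipschitz on $H$, and

$$
|F(y')-F(y)-\langle G(y),y'-y\rangle|\le C_1\|y'-y\|^2\qquad(y,y'\in Q).\tag{1}
$$

A vector $\theta\in H$ assigns to each product and level the *score*

$$
S_{ik}(\theta)=\langle\theta,w_{ik}\rangle=\beta_{ik}(\theta)+\alpha_{ik}(\theta)\,r_{ik},
$$

where $\beta_{ik}=\sum_c\nu_c\theta^c_1u^c_{ik}$ and $\alpha_{ik}=\sum_c\nu_c\theta^c_2u^c_{ik}$. Write $A_i\theta=(\alpha_{ik},\beta_{ik})_{k}\in\mathbb R^{2d}$ and $\Gamma=\frac1n\sum_iA_i^*A_i$. These operators do not depend on the noise, and $\operatorname{tr}A_i^*A_i\le2d$.

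Let $x(\theta)$ give each product a level of highest score, and define

$$
\Phi(\theta)=y(x(\theta)),\qquad U(\theta)=\frac1n\sum_i\max_kS_{ik}(\theta)=\max_x\langle\theta,y(x)\rangle .
$$

Both take $O(mn)$ operations to evaluate. The function $U$ is convex, and $\Phi(\theta)$ is a subgradient at $\theta$.

Let $\gamma_i(\theta)$ be the difference between the two highest scores of product $i$, divided by $R_i$. It is $2$-Lipschitz in $\theta$. Put $y^*=y(x^*)$ and $\theta^*=G(y^*)$, and define the *slack*

$$
\mu_i=\frac{S_{ix_i^*}(\theta^*)-\max_{k\ne x^*_i}S_{ik}(\theta^*)}{R_i}.
$$

Then $\mu_i\le\gamma_i(\theta^*)\le|\mu_i|$. On $\mathcal E_0$, applying (1) to a single price change gives

$$
\mu_i\ge-4C_1R_i/n.\tag{2}
$$

Comparing scores at $\theta$ and at $\theta^*$ gives

$$
x(\theta)_i\ne x_i^*\ \Longrightarrow\ \mu_i\le2\min\{\|\theta-\theta^*\|,\ |A_i(\theta-\theta^*)|\}.\tag{3}
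$$

### 3.2 Smoothness around the optimum

Let $s_{\min}$ be the power of two in $[\ell^{16}/n,\,2\ell^{16}/n)$, and let $s_{\max}$ be a sufficiently small constant power of two. A *scale* is a power of two in $[s_{\min},s_{\max}]$. For each scale, define

$$
e(s)=\ell^7s^{3/2}n^{-1/2},\qquad\text{so that}\qquad \ell^{31}/n^2\le e(s)\le s^2/\ell .
$$

**Proposition 2.** *Under Assumptions 1 and 2, with probability $1-O(1/n)$, the event $\mathcal E_0$ holds and the following statements hold at every scale $s$.*

*(a) At most $Cns$ products have $\mu_i\le4s$.*

*(b) There is a smooth function $\tilde U$ on $B(\theta^*,s)$ with $|U-\tilde U|\le e(s)$. Its gradient $\tilde\Phi$ takes values in $Q$. As a map from $(H,\|\cdot\|)$ to $(H,\|\cdot\|_\infty)$, the gradient has derivatives of each fixed order bounded by a constant. Moreover,*

$$
\|D\tilde\Phi(\theta)\lambda\|^2\le C\langle\lambda,\Gamma\lambda\rangle+o(1)\|\lambda\|^2\qquad(\lambda\in H).\tag{4}
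$$

Part (a) implies that at most $Cnt$ products have $\mu_i\le t$, for every $t\ge s_{\min}$.

About $ns$ products can change level within a ball of radius $s$. Each contributes a fluctuation of order $s/n$, which explains the size of $e(s)$. The difficulty is that $\theta^*$ depends on all the noise and lies in a space of unbounded dimension. The proof locates $\theta^*$ through a short sequence of guesses, without revealing the margins of the products that remain undecided.

### 3.3 Loss of profit away from the optimum

**Theorem 2.** *Fix $d,\kappa,\sigma$. Under Assumptions 1 and 2, with probability $1-O(1/\ell)$, every $x$ that differs from $x^*$ in $h$ products satisfies*

$$
F(y^*)-F(y(x))\ \ge\ \frac{h^{3/2}}{n^2\ell^{26}} .
$$

The proof lowers the margins of unused price levels by amounts that depend on their score deficits. This leaves $x^*$ and $\theta^*$ unchanged and penalizes every distant competitor. We then show that it barely changes the distribution of the input.

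For $h=ns$, the bound equals $e(s)$ up to a power of $\ell$. The algorithm relies on this match.

## 4. Large-scale Solution via Multiscale Search

Linearizing profit on a region of radius $s$ incurs an error of order $s^2$. This exceeds the loss in Theorem 2 by a factor of about $\sqrt{ns}$, so linearization need not identify the region that contains the optimum. We construct an oracle whose error is $O(e(s))$.

### 4.1 Reduction to a constant dimension

Sample $k_0$ products independently and uniformly, where $k_0$ is a large constant. Let $E$ be the span of the ranges of their operators $A_i^*$. Let $P$ be the orthogonal projection onto $E$, and identify $E$ isometrically with $\mathbb R^K$, where $K\le2dk_0$.

The sample average of $A_i^*A_i$ vanishes on $E^\perp$. Its expected Frobenius distance from $\Gamma$ is at most $2d/\sqrt{k_0}$. Hence, with probability at least $1/2$,

$$
\langle\lambda,\Gamma\lambda\rangle\le\eta\|\lambda\|^2\quad(\lambda\in E^\perp),\qquad\eta:=4d/\sqrt{k_0}.\tag{5}
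$$

The following procedure recovers the remaining coordinates from a guess of $P\theta^*$.

**Decode$(\xi)$, for $\xi\in E$.** Start from $\lambda=0$. Repeat $\lambda\leftarrow(I-P)\,G(\Phi(\xi+\lambda))$ a total of $\lceil4\ell\rceil$ times. Return $\Phi(\xi+\lambda)$.

### 4.2 Model oracle

Let $J=\lceil6K/\varepsilon\rceil$. Let $\mathcal I_q$ denote tensor-product interpolation on $[-1,1]^K$ with $q+1$ equally spaced nodes per axis. It reproduces polynomials of degree at most $q$ in each variable. For constant $q$, if the data are within $\delta$ of such a polynomial at the nodes, then the interpolant is within $C\delta$ of it on the cube. This holds for values in any normed space.

**Model$(\xi,s)$.**

1. Let $Y$ be the $\mathcal I_J$-interpolant of $z\mapsto\mathrm{Decode}(\xi+sz)$.
2. Put $\theta(z)=G(Y(z))$ and
$$L(z)=F(Y(z))+\langle\theta(z),\,\Phi(\theta(z))-Y(z)\rangle .$$
Let $\hat L$ and $\hat\Phi$ be the $\mathcal I_{J^2}$-interpolants of $L(z)$ and $\Phi(\theta(z))$. If $Y$ leaves $Q$ at a node, return an arbitrary price vector.
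3. Find a point $\hat z$ of the cube within $n^{-2}$ of a maximizer of the polynomial $\hat L-2C_1\|\hat\Phi-Y\|^2$. Return $x(\theta(\hat z))$.

The polynomial in step 3 has constant degree and dimension. By quantifier elimination (Basu, Pollack and Roy 2006), a fixed list of sign tests decides which half of a box contains a maximizer. Bisection therefore takes $O(\ell)$ operations, and a call to Model takes $O(mn\ell)$.

**Proposition 3.** *Suppose that the conclusions of Proposition 2 hold, and that (5) holds with $k_0$ large enough. Let $s\le n^{-\varepsilon/(2K)}$ be a scale, and suppose $P\theta^*\in\xi+s[-1,1]^K$. Then $\mathrm{Model}(\xi,s)$ returns a price vector of normalized profit at least $F(y^*)-Ce(s)$.*

### 4.3 The complete algorithm

At the smallest scale, only polylogarithmically many products remain undecided. Direct enumeration would still be too slow, so we use one further procedure.

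**Proposition 4.** *There is a procedure $\mathrm{Finish}$ that uses $mn^{1+o(1)}$ operations and has the following property under Assumptions 1 and 2. With probability $1-O(\ell^{-1/9})$, it returns $x^*$ on every input $\hat\theta$ with $\|\hat\theta-\theta^*\|\le\ell^{41}/n$.*

**Algorithm 1 (Multiscale Price Search).** Repeat the following steps $\lceil\ell\rceil$ times and return the best price vector found.

1. Sample $E$. Let $s$ be the largest power of two not exceeding $n^{-\varepsilon/(2K)}$. Let $\mathcal X$ be a grid of mesh $s$ covering the ball of radius $C_1$ in $E$.
2. Run $\mathrm{Model}(\xi,s)$ for every $\xi\in\mathcal X$. Let $\hat x$ be the most profitable output, and put $\hat\theta=G(y(\hat x))$.
3. If $s>s_{\min}$, replace $\mathcal X$ by a grid of mesh $s/2$ covering the ball in $E$ of radius $\ell^{24}s$ around $P\hat\theta$. Halve $s$ and go to step 2.
4. Run $\mathrm{Finish}(\hat\theta)$.

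**Proof of Theorem 1.** With probability $1-O(\ell^{-1/9})$, the conclusions of Proposition 2, Theorem 2 and Proposition 4 hold, and some repetition satisfies (5). Consider that repetition.

We claim that each grid contains a point $\xi$ with $P\theta^*\in\xi+s[-1,1]^K$. This holds initially because $\|\theta^*\|\le C_1$. If it holds at scale $s$, then $\hat x$ loses at most $Ce(s)$ by Proposition 3. By Theorem 2, $\hat x$ differs from $x^*$ in at most $C\ell^{22}ns$ products. Each of them moves $y$ by at most $2\ell/n$, so

$$
\|\hat\theta-\theta^*\|\le C\ell^{23}s\le\ell^{24}s .
$$

This proves the claim at the next scale. At $s=s_{\min}$ the right side is at most $\ell^{41}/n$, so Finish returns $x^*$.

The first grid has $O(n^{\varepsilon/2})$ points. Each of the $O(\ell)$ later grids has $O(\ell^{24K})$ points. The total cost is $O(mn^{1+\varepsilon})$. ∎

## 5. Conclusions

For fixed ladder length, bounded utility spread and Gaussian margin noise of fixed variance, exact FML pricing takes almost linear time for any number of segments. The argument never uses the linear dependence of utility on price. It applies to every problem of the form (DPO) that satisfies Assumptions 1 and 2.

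The constants are far too large to predict running times on current benchmarks, and we report no experiments. We leave open whether optimality can be certified with an exponent independent of the parameters. We also leave open whether the theorem holds for nonsmooth noise, or for a single cost perturbation shared by all price levels of a product.

# Appendix: Omitted Proofs

## EC.1. Proof of Proposition 1

(a) Zhu, He and Tawarmalani (2026, Proposition 1) reduce Partition, with numbers $c_1,\dots,c_n$ of sum $S$, to a two-segment instance. Its margins lie in $[3,5]$. Its attraction values are $1$, $1+(n+1)c_j/S$ and $1+4(n+1)c_j/S$.

Partition remains NP-hard when $\max_jc_j\le2\min_jc_j$. To see this, take the version that requires two parts of equal cardinality, and add to every number a constant larger than their sum. Then $c_j/S\le2/n$, so $\kappa\le17$. Dividing the margins by five completes the reduction.

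(b) Take a cubic graph on $n$ vertices. Each vertex is a product with prices $1/2$ and $1$ and zero cost.

Each edge is a segment of weight one. Its two endpoints have attraction $1/2$ at the low price and $1/8$ at the high price. It earns $1/5$, $3/13$ or $1/4$ when zero, one or two endpoints have the low price.

Each vertex also has its own segment, in which it has attraction $3/16$ or $1/8$. The low price reduces that segment's profit by $11/342$. Choose its weight so that the weighted reduction is $21/260$. Set all remaining attraction values positive and below $n^{-3}$.

Let $T$ be the set of low-priced products, and let $\mathrm{in}(T)$ count the edges inside $T$. Before normalizing weights and adding noise, profit equals

$$
\text{constant}+\tfrac3{260}\bigl(|T|-\mathrm{in}(T)\bigr)+o(1).
$$

The maximum of $|T|-\mathrm{in}(T)$ is the independence number, which is at least $n/4$. Deleting one endpoint of each internal edge turns any $T$ into an independent set of size at least $|T|-\mathrm{in}(T)$.

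With probability $1-o(1)$, noise changes every profit by at most an absolute constant times $\sigma n$. The perturbed optimum therefore yields a $(1-O(\sigma))$-approximate maximum independent set. For small $\sigma$, this is NP-hard in cubic graphs (Alimonti and Kann 2000). ∎

## EC.2. Proof of Proposition 2

We use three published facts.

- **Maurey's lemma** (Pisier 1981). A point in the convex hull of Euclidean vectors of norm at most $b$ is within $b/\sqrt q$ of an average of $q$ of them, with repetition allowed.
- **Bounded differences** (McDiarmid 1989). Suppose that changing any one of $q$ independent variables changes a function by at most $b$. Then the function exceeds its mean by $tb\sqrt q$ with probability at most $e^{-2t^2}$.
- **Vector contraction** (Maurer 2016). If $|f_i(\theta)-f_i(\theta')|\le|\phi_i(\theta)-\phi_i(\theta')|$ for vector-valued $\phi_i$, then $\mathbb E\sup_\theta\sum_i\epsilon_if_i(\theta)\le\sqrt2\,\mathbb E\sup_\theta\sum_{i,k}\epsilon_{ik}\phi_i(\theta)_k$, where the $\epsilon$'s are independent uniform signs.

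Let

$$
\Theta=\{\theta:\ \|\theta\|\le C_1+1,\ \ \alpha_{ik}(\theta)\ge1/(4\kappa)\text{ for all }i,k\}.
$$

This convex set contains the ball of radius $1/(4\kappa)$ around every value of $G$. We require $s_{\max}\le1/(12\kappa)$.

**Lemma EC.1.**

*(a) If $\tau$ is a function of the margins other than $r_{ik}$, then $\mathbb E[R_i;\ |r_{ik}-\tau|\le tR_i^2]\le Ct$.*

*(b) For fixed $\theta\in\Theta$ and $0<t\le1$, we have $\mathbb P(\gamma_i(\theta)\le t)\ge t/C$ and $\mathbb E[R_i;\ \gamma_i(\theta)\le t]\le Ct$.*

*(c) On $\Theta$, we have $\mathbb E\max_kS_{ik}(\theta)=\Xi_i(A_i\theta)$, where the derivatives of $\Xi_i$ of each fixed order are bounded by a constant.*

**Proof.** (a) Let $a\ge1$ be an integer. On $\{a\le R_i<a+1\}$, the condition confines $r_{ik}$ to an interval of length $2t(a+1)^2$ determined by the other margins. Either $|r_{ik}|\ge a-1$, where its density is at most $Ce^{-a^2/C}$, or another coordinate of $r_i$ is that large, which has probability at most $Ce^{-a^2/C}$. The expectation is therefore at most $Ct\sum_a(a+1)^3e^{-a^2/C}$.

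(b) The scores are independent normal variables with bounded means and with variances bounded above and below. With probability at least $t/C$, we have $S_{i1}\in[0,1]$, $S_{i2}\in[S_{i1},S_{i1}+t]$, and all other scores negative. This gives the lower bound. For the upper bound, apply (a) to each pair of levels.

(c) Write the expectation as an integral against the joint normal density of the scores, and differentiate that density in its means and variances. ∎

**Lemma EC.2.** *Let $f_i$ be independent random functions on a subset of a ball of radius $Cs$, indexed by at most $Cns$ products. Suppose that $|f_i|\le b$ and $|f_i(\theta)-f_i(\theta')|\le(b/s)|A_i(\theta-\theta')|$. Then, with probability at least $1-e^{-\ell^{10}/C}$,*

$$
\sup_\theta\Bigl|\sum_i\bigl(f_i(\theta)-\mathbb Ef_i(\theta)\bigr)\Bigr|\le Cb\,\ell^5\sqrt{ns}.
$$

**Proof.** Symmetrization and vector contraction bound the mean of each one-sided supremum by $Cb\,\mathbb E\|\sum_iA_i^*\epsilon_i\|\le Cb\sqrt{ns}$, where the $\epsilon_i$ are independent sign vectors. Now apply bounded differences. ∎

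We prove one further statement, which is needed for Theorem 2. A *test family at scale $s$* consists of functions $f_i(\theta,r_i)$ that satisfy, on $\Theta$,

$$
\mathbb Ef_i(\theta,r_i)=0,\qquad|f_i|\le CR_i^2,\qquad|f_i(\theta,r_i)-f_i(\theta',r_i)|\le CR_i^2\,|A_i(\theta-\theta')|/s .
$$

If $s<s_{\max}$, we also require $f_i=0$ whenever $\gamma_i(\theta)>2s$. Fix one test family for each scale. We show that the event of Proposition 2 can be taken to include

$$
\Bigl|\sum_if_i(\theta^*,r_i)\Bigr|\le C\ell^7\sqrt{ns}\qquad\text{at every scale }s.\tag{6}
$$

**Step 1: an exposure process.** List the scales as $s_1=s_{\max}>s_2>\cdots$. Let $\mathcal A_j$ be the set of averages of $\lceil\ell^5\rceil$ vectors from

$$
\{0\}\cup\{\pm\ell^2s_j(u_{ik},0),\ \pm\ell^2s_j(0,u_{ik}):\ i\in N,\ k\in[d]\}.
$$

A *transcript* is a sequence $(a_j)$ with $a_j\in\mathcal A_j$. There are at most $e^{C\ell^7}$ transcripts, and the set of transcripts does not depend on the noise.

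Fix a transcript. Initially all products are *open*, so $O_0=N$. A product that has been *closed* has a recorded level $k_i$. In round $j$, set

$$
\theta_j=G\Bigl(a_j+\frac1n\sum_{i\notin O_{j-1}}w_{ik_i}\Bigr).
$$

If $j>1$ and $\|\theta_j-\theta_{j-1}\|>3s_j$, stop. Otherwise let $O_j=\{i\in O_{j-1}:\gamma_i(\theta_j)\le6s_j\}$. For each newly closed product, reveal $r_i$ and record $k_i=x(\theta_j)_i$. Let $\mathcal F_j$ denote the information revealed through round $j$.

Treating $\theta_j$ as fixed, let $W_{ij}=\{r_i:\gamma_i(\theta_j)\le6s_j\}$, and let $\pi_{ij}$ be its measure under the original law of $r_i$. By Lemma EC.1, $s_j/C\le\pi_{ij}\le Cs_j$. Set $\pi_{i0}=1$.

The stopping rule and the Lipschitz bound on $\gamma_i$ give $W_{ij}\subseteq W_{i,j-1}$. Also, $\theta_j$ is determined by $\mathcal F_{j-1}$. By induction, conditionally on $\mathcal F_j$, the vectors $r_i$ with $i\in O_j$ are independent, and each has its original law conditioned on $W_{ij}$.

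The balls $B(\theta_j,3s_j)$ are nested. Hence each closed product has its recorded level as its unique best level throughout $B_j:=B(\theta_j,2s_j)$.

**Step 2: the open products represent all products.** Define

$$
X_j=\frac1n\sum_{i\in O_j}\frac{(1,\ A_i^*A_i)}{\pi_{ij}},\qquad X_0=(1,\Gamma),
$$

using the Frobenius norm on the second component. Given $\mathcal F_{j-1}$, open products stay open independently with probabilities $\pi_{ij}/\pi_{i,j-1}$. Thus $X_j$ has conditional mean $X_{j-1}$.

Suppose that the first component of $X_{j-1}$ is at most two. Then $|O_{j-1}|\le Cns_j$, and each summand of $X_j$ has norm at most $C/(ns_j)$. A second-moment bound gives $\mathbb E[\|X_j-X_{j-1}\|\mid\mathcal F_{j-1}]\le C/\sqrt{ns_j}$. By bounded differences,

$$
\|X_j-X_{j-1}\|\le\ell^5/\sqrt{ns_j},
$$

except with conditional probability $e^{-\ell^{10}/C}$. These increments sum to $O(\ell^{-3})$. A union bound shows that, except with probability $e^{-\ell^9}$, all completed rounds of all transcripts satisfy

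$$
\|X_j-(1,\Gamma)\|=o(1),\qquad|O_j|\le Cns_j .\tag{7}
$$

The constant in the last bound does not depend on $s_{\max}$.

**Step 3: the surrogate.** On $B_j$, define

$$
\tilde U(\theta)=U(\theta_j)+\mathbb E[U(\theta)-U(\theta_j)\mid\mathcal F_j].
$$

For $\theta\in B_j$, the quantity $\max_kS_{ik}(\theta)-S_{i,x(\theta_j)_i}(\theta)$ vanishes when $r_i\notin W_{ij}$. For an open product, its conditional mean is therefore its original mean divided by $\pi_{ij}$. Closed products contribute linear functions. Consequently,

$$
\tilde U(\theta)=\text{an affine function}+\frac1n\sum_{i\in O_j}\frac{\Xi_i(A_i\theta)}{\pi_{ij}} .
$$

Each $A_i^*$ is bounded as a map into $(H,\|\cdot\|_\infty)$. Lemma EC.1(c) and (7) therefore give the derivative bounds. They also give

$$
\|D\tilde\Phi(\theta)\lambda\|\le\frac Cn\sum_{i\in O_j}\frac{|A_i\lambda|}{\pi_{ij}},
$$

and (4) follows from Cauchy–Schwarz and (7).

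The gradient is $\tilde\Phi(\theta)=\mathbb E[\Phi(\theta)\mid\mathcal F_j]$. Its first coordinates lie in $[1/\kappa,1]$. Lemma EC.1(b) gives $\mathbb E[R_i\mid W_{ij}]\le C$. On $\mathcal E_0$, its second coordinates are therefore bounded in absolute value by $C_0+Cs_j$. This is at most $C_0+1$ if $s_{\max}$ is small enough, so $\tilde\Phi$ takes values in $Q$.

Now apply Lemma EC.2 on $B_j$, conditionally on $\mathcal F_j$, to the functions

$$
\bigl(\max_kS_{ik}(\theta)-\max_kS_{ik}(\theta_j)\bigr)\mathbf 1\{R_i<\ell\},\qquad i\in O_j,
$$

with $b=2\ell s_j$. The truncation changes conditional means by at most $e^{-\ell^2/C}$, and it changes no function on $\mathcal E_0$. We obtain $|U-\tilde U|\le C\ell^6s_j^{3/2}n^{-1/2}\le e(s_j)$.

Apply the lemma in the same way to the truncated test family at scale $s_j<s_{\max}$, with $b=C\ell^2$. For $\theta\in B_j$, each $f_i$ vanishes outside $W_{ij}$, so its conditional mean is zero. Hence

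$$
\sup_{\theta\in B_j}\Bigl|\sum_{i\in O_j}f_i(\theta,r_i)\Bigr|\le C\ell^7\sqrt{ns_j}.\tag{8}
$$

A union bound makes these estimates hold for all transcripts and rounds. At the constant scale $s_{\max}$, apply Lemma EC.2 once, to all products and all of $\Theta$. This gives (6) at that scale.

**Step 4: one transcript follows the optimum.** Fix an outcome on which $\mathcal E_0$ and all the estimates above hold. We choose $a_j$ inductively so that $\|\theta_j-\theta^*\|\le s_j$ and every closed product has $k_i=x_i^*$.

The vector $\frac1n\sum_{i\in O_{j-1}}w_{ix_i^*}$ is a combination of the vectors $(u_{ik},0)$ and $(0,u_{ik})$. The absolute values of its coefficients sum to at most $C\ell s_j\le\ell^2s_j$. By Maurey's lemma, it is within $\ell^{-1/2}s_j$ of some $a_j\in\mathcal A_j$. This choice gives $\|\theta_j-\theta^*\|\le s_j$, and the process does not stop.

A product closed in round $j$ has best level $k_i$ at $\theta^*$, and $\gamma_i(\theta^*)>4s_j$. By (2), this level is $x_i^*$, which completes the induction. In particular, every product outside $O_j$ has $\mu_i=\gamma_i(\theta^*)>4s_j$.

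Part (a) now follows from (7). Part (b) follows from Step 3, because $B(\theta^*,s_j)\subseteq B_j$. For $s_j<s_{\max}$, closed products contribute zero to the sum in (6), so (8) implies (6). ∎

## EC.3. Proof of Theorem 2

**Step 1: isolation.** Fix all margins except $r_{ik}$. The best normalized profit subject to $x_i=k$ increases in $r_{ik}$ with slope at least $1/(\kappa n)$. The best subject to $x_i\ne k$ does not depend on $r_{ik}$. Let $\tau_{ik}$ be the value of $r_{ik}$ at which they agree. Then

$$
x_i^*=k\ne x_i\quad\Longrightarrow\quad0\le r_{ik}-\tau_{ik}\le\kappa n\bigl(F(y^*)-F(y(x))\bigr).\tag{9}
$$

By a union bound over $(i,k)$, with probability $1-O(1/\ell)$ every $x\ne x^*$ loses at least $1/(\ell n^2)$. This proves the theorem for $h\le C\ell^{16}$.

**Step 2: lowering unused margins.** Fix smooth functions $b,b_\infty:\mathbb R\to[0,1]$. The function $b$ is supported in $[1/4,2]$ and equals one on $[1/2,1]$. The function $b_\infty$ vanishes below $1/4$ and equals one above $1/2$. Put $b_s=b$ for $s<s_{\max}$ and $b_{s_{\max}}=b_\infty$. Define

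$$
\psi(\Delta)=\sum_{\text{scales }s}t_s\,b_s(\Delta/s),\qquad t_s=\ell^{-9}\sqrt{s/n}.
$$

At most four terms are nonzero at any point. The function $\psi$ vanishes below $s_{\min}/4$ and satisfies $|\psi'|\le1/2$. Moreover,

$$
\psi(\Delta)\ge\ell^{-9}\sqrt{\min\{\Delta,s_{\max}\}/n}\qquad(\Delta\ge s_{\min}/2).\tag{10}
$$

Let $\Delta_{ik}(\theta)=\max_lS_{il}(\theta)-S_{ik}(\theta)$. On $\mathcal E_0$, define the map $\Psi:r\mapsto r'$ by

$$
r'_{ik}=r_{ik}-\frac{\psi(\Delta_{ik}(\theta^*))}{\alpha_{ik}(\theta^*)}.
$$

We discard the null set on which the optimum, or some highest score at $\theta^*$, is not unique. Score ties have probability zero because, for fixed $x$, one of two tied levels is unused, and its margin does not enter $G(y(x))$.

Highest-scoring levels are unchanged by $\Psi$. So are the levels used by $x^*$, since (2) bounds their deficits by $C\ell^2/n<s_{\min}/4$. All other margins weakly decrease. Thus $r'$ has the same unique optimum, the same $\theta^*$, and the same highest scores as $r$. Its deficits are $\Delta'=\Delta+\psi(\Delta)$. This function of $\Delta$ is strictly increasing, so $r$ can be recovered from $r'$. Hence $\Psi$ is injective.

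Locally, $\Psi$ is smooth and fixes the used and highest-scoring coordinates. Each other output coordinate depends only on those coordinates and on its own input. The Jacobian is therefore triangular, with determinant $\prod_{i,k}(1+\psi'(\Delta_{ik}))$.

**Step 3: the input distribution barely changes.** Let $\varphi$ be the density of $r$. Using $\ln(1+a)\ge a-a^2$ for $|a|\le1/2$, we obtain

$$
\ln\frac{\varphi(\Psi(r))\det D\Psi(r)}{\varphi(r)}\ \ge\ \sum_s\frac{t_s}{s}\sum_if_i^s(\theta^*,r_i)-C\sum_{i,k}\bigl(\psi'(\Delta_{ik})^2+\psi(\Delta_{ik})^2\bigr),\tag{11}
$$

where

$$
f^s_i(\theta,r_i)=\sum_k\Bigl[b_s'(\Delta_{ik}/s)+\frac{s\,(r_{ik}-\bar r_{ik})}{\sigma^2\alpha_{ik}}\,b_s(\Delta_{ik}/s)\Bigr].
$$

These functions form a test family at scale $s$. For fixed $\theta$, we have $\partial\Delta_{ik}/\partial r_{ik}=-\alpha_{ik}$ wherever $\Delta_{ik}>0$, and $b_s$ vanishes near zero. Gaussian integration by parts in $r_{ik}$ thus shows that each bracket has mean zero. The size and Lipschitz bounds hold because $\alpha_{ik}\ge1/(4\kappa)$ and $\Delta_{ik}$ is $2R_i$-Lipschitz in $A_i\theta$. For $s<s_{\max}$, a nonzero bracket requires $0<\Delta_{ik}\le2s$, and hence $\gamma_i(\theta)\le2s$.

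Let $\mathcal G$ be the event of Proposition 2, including (6) for these families. On $\mathcal G$, the first sum in (11) has absolute value at most $\sum_sC\ell^{-2}=O(1/\ell)$. By part (a) of the proposition, the quadratic terms total at most

$$
C\sum_s(t_s/s)^2\,ns+Cn\,t_{s_{\max}}^2=O(\ell^{-17}).
$$

Injectivity and the change-of-variables formula give $\mathbb P(\Psi(\mathcal G))\ge e^{-C/\ell}\,\mathbb P(\mathcal G)$. Therefore $\mathcal G\cap\Psi(\mathcal G)$ has probability $1-O(1/\ell)$.

**Step 4: the loss.** Take an input $r'=\Psi(r)$ in this intersection. Let $x$ differ from $x^*$ in $h\ge C\ell^{16}$ products. Applied to $r'$, Proposition 2(a) shows that at least $h/2$ of these products have slack above $h/(Cn)$, and we may take this threshold to be at least $s_{\min}$.

For each such product, $\Delta_{ix_i}\ge\Delta'_{ix_i}/2\ge h/(2Cn)$. By (10), the map $\Psi$ lowered $r_{ix_i}$ by at least $\ell^{-9}\sqrt h/(Cn)$. It therefore lowered the normalized profit of $x$ by at least

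$$
\frac h2\cdot\frac{\ell^{-9}\sqrt h}{Cn}\cdot\frac1{\kappa n}\ \ge\ \frac{h^{3/2}}{n^2\ell^{10}} .
$$

Before this change, $x$ was no better than $x^*$, and the profit of $x^*$ did not change. Together with Step 1, this proves the theorem. ∎

## EC.4. Proof of Proposition 3

Write $\xi^*=P\theta^*=\xi+sz^*$ and $\lambda^*=(I-P)\theta^*$. We first turn the approximation of $U$ into an approximation of its subgradients.

**Lemma EC.3.** *Let $\tilde\Phi$ be the surrogate gradient at a scale $s'$. For $\theta\in B(\theta^*,s'/2)$,*

$$
\|\Phi(\theta)-\tilde\Phi(\theta)\|\le C\sqrt{e(s')},\qquad\|y^*-\tilde\Phi(\theta^*)\|\le C\sqrt{e(s')}.
$$

**Proof.** Put $e=e(s')$, so that $\sqrt e\le s'/2$. Suppose that $y=y(x)$ satisfies $\langle\theta,y\rangle\ge U(\theta)-e$. For every unit vector $a$,

$$
\sqrt e\,\langle a,y\rangle\le U(\theta+\sqrt e\,a)-U(\theta)+e\le\sqrt e\,\langle a,\tilde\Phi(\theta)\rangle+Ce .
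$$

Thus $\|y-\tilde\Phi(\theta)\|\le C\sqrt e$. This applies to $y=\Phi(\theta)$.

It also applies to $y^*$ at $\theta^*$. At most $C\ell^{16}$ products have negative slack, so (2) gives $U(\theta^*)-\langle\theta^*,y^*\rangle\le C\ell^{18}/n^2\le e$. ∎

**Lemma EC.4.** *The interpolant $Y$ satisfies $\|Y(z^*)-y^*\|\le C\sqrt{e(s)}$. On the whole cube, $\|Y(z)-y^*\|\le Cs$ and $\|Y(z)-y^*\|_\infty\le C\ell s$.*

**Proof.** Let $\xi'\in\xi^*+3s[-1,1]^K$, so that $\|\xi'-\xi^*\|=o(1)$. Decode iterates the map

$$
T(\lambda)=(I-P)\,G(\Phi(\xi'+\lambda)).
$$

Let $\tilde T$ be the same map with $\Phi$ replaced by the surrogate gradient at a scale $s'$. Until $k_0$ is fixed below, the constants do not depend on it.

*Contraction.* By (4) and (5), a sufficiently large $k_0$ ensures that $C_1\|D\tilde\Phi(\theta)\lambda\|\le\|\lambda\|/4$ for $\lambda\in E^\perp$. If $\xi'+\lambda\in B(\theta^*,s'/2)$, then Lemma EC.3 bounds both $\|T(\lambda)-\lambda^*\|$ and $\|\tilde T(\lambda)-\lambda^*\|$ by

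$$
\tfrac14\|\lambda-\lambda^*\|+C\|\xi'-\xi^*\|+C\sqrt{e(s')}.\tag{12}
$$

Choose the smallest admissible $s'$, and recall that $\sqrt{e(s')}\le s'/\sqrt\ell$. Whenever $\xi'+\lambda\in B(\theta^*,s_{\max}/2)$, we obtain

$$
\|T(\lambda)-\lambda^*\|\le\tfrac12\|\lambda-\lambda^*\|+C\bigl(\|\xi'-\xi^*\|+s_{\min}\bigr).\tag{13}
$$

*The first iterate.* By (5), $\frac1n\sum_i|A_i(\xi'-\theta^*)|^2\le C\eta$. Hence at most $C\eta^{1/3}n$ products have $|A_i(\xi'-\theta^*)|>\eta^{1/3}$. At most $C\eta^{1/3}n$ products have $\mu_i\le2\eta^{1/3}$. By (3), $x(\xi')$ agrees with $x^*$ on all other products.

Cauchy–Schwarz and $\mathcal E_0$ now give $\|\Phi(\xi')-y^*\|\le C\eta^{1/6}$. Fix $k_0$ so large that $\|T(0)-\lambda^*\|\le s_{\max}/4$. By (13), after $\lceil\log_2n\rceil$ further iterations the iterates remain in

$$
\mathcal B=\{\lambda\in E^\perp:\ \|\lambda-\lambda^*\|\le C_2s\},
$$

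where $C_2$ is a sufficiently large constant.

*The smooth fixed point.* Fix one scale $s'=O(s)$ such that $\xi'+\mathcal B\subseteq B(\theta^*,s'/2)$ for all the $\xi'$ under consideration. By (12), $\tilde T$ maps $\mathcal B$ into its interior, and it is a $1/4$-contraction there. Let $\tilde\lambda(\xi')$ be its fixed point, and put

$$
\tilde y(\xi')=\tilde\Phi(\xi'+\tilde\lambda(\xi')).
$$

The map $\tilde\Phi$ has bounded derivatives into $(Q,\|\cdot\|_\infty)$, where $G=\nabla F$ has bounded derivatives. Hence $\tilde T$ has bounded derivatives of each fixed order in $(\xi',\lambda)$. Since $\|(I-D_\lambda\tilde T)^{-1}\|\le4/3$, implicit differentiation gives such bounds for $\tilde\lambda$ and $\tilde y$.

By Lemma EC.3, $\|T-\tilde T\|\le C\sqrt{e(s)}$ on $\mathcal B$. After another $\lceil\log_2n\rceil$ iterations, the iterates therefore stay within $C\sqrt{e(s)}$ of $\tilde\lambda(\xi')$. For $\xi'=\xi^*$, the same lemma gives $\|\tilde T(\lambda^*)-\lambda^*\|\le C\sqrt{e(s)}$, so $\|\tilde\lambda(\xi^*)-\lambda^*\|\le C\sqrt{e(s)}$. Thus

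$$
\|\mathrm{Decode}(\xi')-\tilde y(\xi')\|\le C\sqrt{e(s)},\qquad\|y^*-\tilde y(\xi^*)\|\le C\sqrt{e(s)}.
$$

*Interpolation.* The function $z\mapsto\tilde y(\xi+sz)$ is within $Cs^{J+1}\le n^{-2}$ of its Taylor polynomial of degree $J$. Hence $\|Y(z)-\tilde y(\xi+sz)\|\le C\sqrt{e(s)}$ on the cube. This proves the first two bounds.

At each node, the decoded price vector differs from $x^*$ in at most $Cns$ products, by (3) and Proposition 2(a). Its aggregate is therefore within $C\ell s$ of $y^*$ in $\|\cdot\|_\infty$. Interpolation gives the third bound. ∎

**Proof of Proposition 3.** By Lemma EC.4, $Y(z)\in Q$ on the cube. Choose a scale $s'=O(s)$ such that $G$ maps each segment $[y^*,Y(z)]$ into $B(\theta^*,s'/2)$, and use the surrogate at that scale. Define

$$
\tilde L(y)=F(y)-\langle G(y),y\rangle+\tilde U(G(y)).
$$

Since $\langle\theta,\Phi(\theta)\rangle=U(\theta)$, Proposition 2(b) and Lemma EC.3 give

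$$
|L(z)-\tilde L(Y(z))|\le Ce(s),\qquad\|\Phi(\theta(z))-\tilde\Phi(G(Y(z)))\|\le C\sqrt{e(s)}.
$$

Both $\tilde L$ and $\tilde\Phi\circ G$ have bounded derivatives with respect to $\|\cdot\|_\infty$. At $Y(z)$, their Taylor polynomials of degree $J$ around $y^*$ have error at most $C(\ell s)^{J+1}\le n^{-2}$. Composing these polynomials with $Y$ gives degree at most $J^2$ in each variable. Therefore, on the whole cube,

$$
|\hat L(z)-L(z)|\le Ce(s),\qquad\|\hat\Phi(z)-\Phi(\theta(z))\|\le C\sqrt{e(s)}.\tag{14}
$$

Let $\mathcal M=\hat L-2C_1\|\hat\Phi-Y\|^2$. For every $z$, (1) and (14) imply

$$
F(\Phi(\theta(z)))\ge L(z)-C_1\|\Phi(\theta(z))-Y(z)\|^2\ge\mathcal M(z)-Ce(s).\tag{15}
$$

At $z^*$, the definition of $U$, together with (1) and Lemma EC.4, gives

$$
L(z^*)\ge F(Y(z^*))+\langle\theta(z^*),\,y^*-Y(z^*)\rangle\ge F(y^*)-Ce(s).
$$

Also $\|\theta(z^*)-\theta^*\|\le C\sqrt{e(s)}$. By Lemmas EC.3 and EC.4, this implies $\|\Phi(\theta(z^*))-Y(z^*)\|\le C\sqrt{e(s)}$. Hence $\mathcal M(z^*)\ge F(y^*)-Ce(s)$.

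The polynomial $\mathcal M$ has bounded values and constant degree, so it is $C$-Lipschitz on the cube. Thus $\mathcal M(\hat z)\ge\mathcal M(z^*)-Cn^{-2}$. Applying (15) at $\hat z$ completes the proof. ∎

## EC.5. Proof of Proposition 4

Let $t_0$ be the smallest power of two that is at least $\ell^{41}/n$, and let $q=\lceil\sqrt\ell\,\rceil$.

**Finish$(\hat\theta)$.**

1. Put $D=\{i:\gamma_i(\hat\theta)\le4t_0\}$. If $|D|>\ell^{42}$, return an arbitrary price vector. Otherwise start with the list $\{\hat\theta\}$ and $t=t_0$.
2. While $t\ge1/n$, replace each listed $\theta$ by all the vectors $G(\Phi(\theta)+a)$, where $a$ is an average of $q$ elements of
$$\{\ell^{1/8}t\,(w_{ik}-w_{il})/R_i:\ i\in D,\ k,l\in[d]\}\cup\{0\},$$
and then halve $t$.
3. For each listed $\theta$, evaluate all price vectors obtained from $x(\theta)$ by changing at most $q$ products of $D$. Return the best.

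There are $O(\log\ell)$ rounds. The number of candidates is at most

$$
(d^2\ell^{42}+1)^{O(q\log\ell)}=\exp\bigl(O(\sqrt\ell\,\log^2\ell)\bigr)=n^{o(1)},
$$

and each costs $O(mn)$ operations.

For correctness, let $\Lambda(t)=\sum_{i:\mu_i\le t}R_i$. On $\mathcal E_0$, if $\mu_i\le t$, then (1) shows that some change of product $i$ loses at most $tR_i/n+4C_1R_i^2/n^2$. By (9), $|r_{ik}-\tau_{ik}|\le C(t+1/n)R_i^2$ for $k=x_i^*$. Lemma EC.1(a) therefore gives

$$
\mathbb E[\Lambda(t);\ \mathcal E_0]\le C(nt+1).
$$

By Markov's inequality, with probability $1-O(\ell^{-1/8}\log\ell)$,

$$
\Lambda(2t)\le\ell^{1/8}nt\qquad\text{for every power of two }t\in[1/(2n),\,t_0].\tag{16}
$$

Assume (16) and the conclusions of Proposition 2, and let $\|\hat\theta-\theta^*\|\le t_0$. By (2) and the Lipschitz bound on $\gamma_i$,

$$
\{i:\mu_i\le2t_0\}\subseteq D\subseteq\{i:\mu_i\le6t_0\}.
$$

In particular, $|D|\le C\ell^{41}\le\ell^{42}$.

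We claim that the list always contains a vector $\theta$ with $\|\theta-\theta^*\|\le t$. This holds initially. Given such a $\theta$, (3) shows that $x(\theta)$ differs from $x^*$ only on products with $\mu_i\le2t$, all of which lie in $D$. Write

$$
y^*-\Phi(\theta)=\sum_{i:\,x(\theta)_i\ne x_i^*}\frac{R_i}{\ell^{1/8}nt}\cdot\frac{\ell^{1/8}t\,(w_{ix^*_i}-w_{i,x(\theta)_i})}{R_i}.
$$

By (16), the coefficients sum to at most one. Thus $y^*-\Phi(\theta)$ lies in the convex hull of the set used in step 2, whose elements have norm at most $2\ell^{1/8}t$. By Maurey's lemma, some enumerated $a$ is within $2\ell^{-1/8}t$ of it. Then

$$
\|G(\Phi(\theta)+a)-\theta^*\|\le2C_1\ell^{-1/8}t\le t/2,
$$

which proves the claim.

At termination, $1/(2n)\le t<1/n$. Some listed $\theta$ then has $x(\theta)$ differing from $x^*$ in at most $\Lambda(2t)\le\ell^{1/8}\le q$ products, all in $D$. Step 3 therefore evaluates $x^*$ and returns it. ∎
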